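# Inertia Needs a Clock: The Optimal Rate of Asynchronous Forward-Backward Iterations with Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are attractive in distributed optimization because each agent can form them from its own past updates. We determine how much they can accelerate a deterministic asynchronous iteration. We consider all methods in which an agent sees only its own partial gradients. The asynchrony is mild: the agents work in rounds, and each one misses, without noticing, at most one of any $D$ consecutive rounds.

For condition number $\kappa$ and arbitrarily many agents, the optimal number of rounds needed for relative accuracy $\varepsilon$ is, up to logarithmic factors that do not involve $\varepsilon$,

$$\min\Big\{\kappa\log\tfrac1\varepsilon,\ \ \sqrt\kappa\log\tfrac1\varepsilon+\tfrac{\kappa}{D}\log^2\tfrac1\varepsilon\Big\}.$$

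The dependence on $\kappa$ is therefore linear for every fixed $D$. The lower bound holds for nonlinear rules with unlimited memory, and it extends to randomized and agent-dependent rules. An inertial forward-backward iteration attains it. One bit of clock information per message restores Nesterov's rate.

## 1 Introduction

Forward-backward splitting suits problems in which agents with private objectives are coupled through a smooth function. A coordinator evaluates partial gradients, and the agents answer with proximal steps. Two modifications are common. Asynchronous operation lets the iteration continue when an agent is late or a link fails. Inertia reduces the synchronous iteration count from order $\kappa$ to order $\sqrt\kappa$.

Stathopoulos and Jones [1] combined the two. Their agents build the inertial term from their own previous updates, and every agent is only required to update within a bounded interval. They proved linear convergence and observed a clear speedup in simulations. Their analysis, however, treats inertia as an error. They closed by suggesting that the synchronous improvement in rate should carry over, and by asking about Nesterov-like sequences and about problems without strong convexity.

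We settle these questions for inertia that is generated by the agents. The obstacle is that an agent counts its own updates, and the counts of different agents drift apart. One might hope to remove it by a better choice of parameters, by restarts, or by letting the agents synchronize through signals hidden in their iterates. We show that *no such device works in the worst case, however small the drift*. We also determine how small the drift must be, relative to $\kappa$, for acceleration to return.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 describes the model, an algorithm and the contributions. Section 5 proves the lower bound in steps, and Section 6 proves the matching upper bound. Section 7 relates the results to known methods, and Section 8 translates them into a reliability requirement. The proofs of the lemmas are in the Appendices.

## 2 Definitions and Notation

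Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N$ be a product of Euclidean spaces. We write $x[i]$ for the $i$th block of $x$ and $\nabla_if$ for the $i$th block of $\nabla f$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We consider

$$\text{minimize}\quad F(x)=f(x)+\sum_{i=1}^N g_i(x[i]),\tag{1}$$

where $f$ is convex and $L$-smooth, and each $g_i$ is closed, proper and $\mu$-strongly convex. We assume $\kappa=L/\mu\ge1$. The minimizer is $x_*$, the optimal value is $F_*$, and the starting point $x_0$ lies in $\operatorname{dom}F$.

Intervals of rounds or cycles consist of integers. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the smoothed hinge

$$\rho(z)=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1.\end{cases}$$

It is convex, nondecreasing, $1$-Lipschitz and $1$-smooth.

## 3 Related work

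### 3.1 Inertial acceleration with delays

The heavy ball method [2] accelerates on quadratics, but not on all smooth strongly convex functions [3]. Nesterov's method attains the optimal synchronous complexity $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [4, 5].

Stale gradients alone do not prevent acceleration. Hannah, Feng and Yin [6] accelerate asynchronous randomized block updates, and Fang, Huang and Lin [7] compensate the momentum for bounded delays. For a fixed delay $\tau$, Arjevani, Shamir and Srebro [8] prove a lower bound of order $\tau\sqrt\kappa\log(1/\varepsilon)$. Gürbüzbalaban, Rafi, Aybat and Bajwa [9] recently matched it, up to logarithms, with a momentum method that never idles. They also show that the two classical constant-parameter recurrences lose the $\sqrt\kappa$ rate under delay.

The accelerated methods in these works advance their momentum with a common iteration index. The totally asynchronous Nesterov method of [10] has no such index, but it assumes a diagonally dominant Hessian.

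### 3.2 Computing without a common clock

Our schedules are partially asynchronous in the sense of [11]. Our information constraint is a version of the uncoupled dynamics of Hart and Mas-Colell [12]. Agents that can exchange messages can simulate a clock [13], whereas ours interact only through $f$. Clock drift is pointed out as an unresolved issue for decentralized optimization in [14, Section 8.2]. A separation between local and global time has recently been shown for bandit algorithms [15].

We know of no earlier bound that excludes acceleration for arbitrary local rules under deterministic drift. Our proof borrows chain functions and resisting oracles from [4, 5], and time-shifted executions from the theory of clock synchronization [16].

## 4 Problem description

### 4.1 Asynchronous updates

A coordinator stores $x$. Time is divided into *rounds* $k=0,1,\dots$, and $x_k$ is the state at the start of round $k$. A round consists of $s\ge2$ *ticks*. At each tick some agents read, and then some agents write.

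In each round an agent either *misses* the round or performs one *cycle*. In a cycle, agent $i$ reads $\nabla_if$ at the current state. It then overwrites $x[i]$ at the same tick or at a later tick of that round.

**Assumption 1.** Every agent misses at most one of any $D$ consecutive rounds, where $D\ge2$ is an integer.

Schedules that satisfy Assumption 1 are called *admissible*. Every agent then updates in any two consecutive rounds, and no gradient is more than one round old.

**Definition 4.1 (Local method).** Let $y_0,y_1,\dots$ be the values read by agent $i$. A method is *local* if the agent writes, in its cycle $m$, a value

$$\Phi_i(y_0,\dots,y_m).$$

The map $\Phi_i$ is arbitrary. It may depend on $g_i$, $x_0[i]$, $L$, $\mu$, $D$, $s$, $N$ and the horizon $t$. The method is *uniform* if it is deterministic and agents with the same $\mathcal H_i$, $g_i$ and $x_0[i]$ use the same map.

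An agent can thus count its cycles, remember everything and wait deliberately. It is not told which rounds it has missed.

For a horizon of $t\ge1$ rounds, put

$$B=\lceil t/D\rceil,\qquad E=\frac{t}{\sqrt{\kappa\,\min\{\kappa,B\}}}.\tag{2}$$

No agent misses more than $B$ of the first $t$ rounds.

### 4.2 An inertial forward-backward iteration with guard intervals

The following method runs the accelerated proximal point scheme of Güler [17], in the inexact form of [18, 19], on the agents' own counters. Idle cycles keep successive subproblems apart.

> **Algorithm 1 (Agent $i$).** Set $z=z^{\rm prev}=x_0[i]$ and repeat:
>
> 1. Set $w\leftarrow z+\beta(z-z^{\rm prev})$ and $z^{\rm prev}\leftarrow z$.
> 2. For $M$ cycles, read $y$ and write
> $$z\leftarrow\operatorname*{argmin}_\xi\Big\{g_i(\xi)+\tfrac\lambda2\|\xi-w\|^2+\tfrac1{2\gamma}\|\xi-z+\gamma y\|^2\Big\}.$$
> 3. For $B$ cycles, write $z$ unchanged.

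Let $\Lambda=1+\lceil\log_2s\rceil$ and $\gamma=1/(2L\Lambda)$. If $B<\kappa$, choose

$$\lambda=\frac LB-\mu,\quad \chi=\sqrt{\frac B\kappa},\quad\beta=\frac{1-\chi}{1+\chi},\quad M=B+2\lceil10B\Lambda\log(108\kappa)\rceil.\tag{3}$$

If $B\ge\kappa$, choose $\lambda=\beta=0$ and $M=\infty$. This gives the plain forward-backward iteration.

### 4.3 Main contribution of the paper

The best worst-case error after $t$ rounds is $e^{-\Theta(E)}$, up to a factor $\Lambda\log(2\kappa)$ in the exponent.

1. *No uniform local method does better than $ce^{-CE}$* (Theorem 5.1). Two ticks per round and scalar blocks suffice.
2. *Private randomness and distinct rules do not help* when the rules are chosen independently of $N$ (Theorem 5.2).
3. *Algorithm 1 attains the bound*, for all $N$ and all $g_i$ (Theorem 6.1).

For $t\ge D\kappa$ the factor $\log(2\kappa)$ is absent, and the iteration without inertia is optimal up to the factor $\Lambda$.

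## 5 Proof of the lower bound

The hard function consists of chains, in which a variable receives no gradient until its predecessor has moved far enough. A fast method must therefore make large moves.

We turn these moves against the method. Two agents with the same history write the same value. If one writes a tick earlier, their difference equals the size of the move during that tick. A convex function can use this difference to cancel the gradient that another agent is reading. Drift spreads the moves over many rounds, so the gradient can be kept hidden for a long time.

Fix a uniform method and $\kappa\ge\kappa_0:=28800$. After multiplying $F$ by a constant, we may take $L=32$ and $\mu\le1/900$. Let $\mathcal H_i=\mathbb R$, $g_i(\xi)=\mu\xi^2/2$ and $x_0=0$, so that all agents use one map $\Phi$. Put

$$W=\Big\lfloor\frac1{900\mu}\Big\rfloor,\quad K=D(1+\log_2W)+1+\frac tW,\quad n=\lceil8K\rceil,\quad J=2n+\lceil\mu^{-1/2}\rceil.$$

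### 5.1 Group the agents into cells

A *cell* consists of four agents, with values $\xi_1,\dots,\xi_4$, who read at the same tick. Its *position* and *discrepancy* are the orthonormal coordinates

$$u=\tfrac12(\xi_1+\xi_2-\xi_3-\xi_4),\qquad d=\tfrac12(\xi_1-\xi_2-\xi_3+\xi_4).$$

The function $f$ will depend on a cell only through $u$ and $d$, and $\partial_df$ will vanish whenever the cell reads. We call $y=\partial_uf$ the *input* of the cell. Agents 1 and 2 read $y/2$, and agents 3 and 4 read $-y/2$.

After $m\ge1$ complete cycles we have $d=0$ and

$$u^m=\Phi(\tfrac{y_0}2,\dots,\tfrac{y_{m-1}}2)-\Phi(-\tfrac{y_0}2,\dots,-\tfrac{y_{m-1}}2),$$

while $u^0=0$. In particular, *a cell that has had only zero inputs has position zero*. If only agents 1 and 3 have written in cycle $m$, then

$$d=\tfrac12(u^{m+1}-u^m).\tag{4}$$

### 5.2 Build a chain

Take integers $1=T_1\le\dots\le T_{J+1}\le W$ with $T_{j+1}\le2T_j$. They are chosen in Section 5.3. Starting from $Y_1=1$ and $b_1=U_0=0$, define

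$$h_j=3\sqrt{\mu T_j}\le\tfrac1{10},\qquad Y_{j+1}=(1-5h_j)Y_j,\qquad a_j=\sqrt{Y_j/h_j},$$

$$V_j=\frac{a_jh_j}\mu,\qquad U_j=(1+\mu)V_j,\qquad b_{j+1}=\big(1-(2+\mu)h_j\big)\frac{a_j}{a_{j+1}},$$

$$\theta_j=b_jU_{j-1}-U_j-a_j(1-h_j^2/2).$$

A *chain* has $2J$ cells, with positions $u_1,v_1,\dots,u_J,v_J$. We set $u_0=u_{J+1}=v_{J+1}=0$. For $1\le j\le J+1$, its $j$th *link* is

$$f_j=a_j^2\,\rho\!\left(\frac{b_ju_{j-1}-\theta_j-u_j}{a_j}+\rho\Big(\frac{u_j-v_j}{a_j}+\sigma_j\Big)\right).\tag{5}$$

The quantity $\sigma_j$ acts as a switch. At $u_j=v_j=0$, the derivative of $f_j$ in $v_j$ vanishes if $\sigma_j=0$, and its derivative in $u_j$ vanishes if $\sigma_j\ge1$. A link is *inactive* if the argument of the outer $\rho$ is nonpositive.

**Lemma 5.1.** For $1\le j\le J$,

$$a_{j+1}\le a_j,\qquad0<b_{j+1}\le2,\qquad\theta_{j+1}/b_{j+1}\ge9a_jT_j.$$

If all $\sigma_j=0$, the function $\sum_jf_j+\frac\mu2(\|u\|^2+\|v\|^2)$ is minimized at $(u_j,v_j)=(U_j,V_j)$, $j\le J$. Its value at the origin exceeds its minimum by at most $3/\mu$.

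The proof is in Appendix A.

We first study one chain in an artificial experiment. Choose nonnegative integers $e_j$, called *release times*, with $e_j=0$ for odd $j$. In the *reference run*, all $\sigma_j$ are zero and all cells cycle synchronously. The input of each cell is its partial derivative of $\sum_jf_j$, except that $u_j$ receives zero in the cycles $m<e_j$. Define

$$\alpha_1=0,\qquad\alpha_{j+1}=\min\{m:\ u_j^m>9a_jT_j\},$$

with $\min\emptyset=\infty$. The cell $u_j$ is *masked* in the cycles $[\alpha_j,e_j)$.

**Lemma 5.2.** In every reference run:

1. In the cycles $m<\alpha_j$, link $j$ is inactive and the partial derivatives in $u_j$ and $v_j$ vanish.
2. For $j\le J$ we have $u_j^m=v_j^m=0$ for all $m\le\max\{\alpha_j,e_j\}$. Hence $\alpha_{j+1}\ge1+\max\{\alpha_j,e_j\}$.
3. Neither $\alpha_j$ nor the states up to time $\alpha_j$ depend on $T_{j'}$ or $e_{j'}$ for $j'\ge j$.

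The proof is in Appendix B.

### 5.3 Choose the release times

We define one reference run for each word $\omega\in\{0,1\}^n$. We also define a nondecreasing integer function $r=r_\omega$, with $r(0)=1$, which will measure the available drift.

*Stage* $q\le n$ consists of the cycles $[A_q,A_{q+1})$, where $A_q=\alpha_{2q-1}$. Suppose the earlier stages are fixed and $A_q<\infty$. Set

$$S_q=r(A_q),\qquad T_{2q-1}=T_{2q}=S_q.$$

For $m$ in stage $q$, let

$$r(m+1)=\begin{cases}r(m)+1,&\text{if }D\text{ divides }m+1\text{ and }r(m)<\min\{2S_q,W\},\\ r(m),&\text{otherwise.}\end{cases}\tag{6}$$

Let $A(e)$ be the value of $A_{q+1}$ obtained with $e_{2q}=e$. By Lemma 5.2 it is well defined and exceeds $e$. Put

$$e^*=\min\{e\ge0:\ A(e)\ge A_q+S_q\},\qquad e_{2q}=\begin{cases}e^*,&\omega_q=1,\\ \max\{e^*-1,0\},&\omega_q=0.\end{cases}$$

After stage $n$, or once some $A_q$ is infinite, the remaining $T_j$ repeat the last value and the remaining $e_j$ are zero. The function $r$ is constant after stage $n$. By (6), the $T_j$ satisfy the requirements of Section 5.2.

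The choice $\omega_q=1$ makes the stage slow. The choice $\omega_q=0$ supplies the fast moves that are needed to implement the mask.

**Lemma 5.3.** The quantities $A_q$, $S_q$, $a_{2q}$, $\alpha_{2q}$ and $e^*$ depend only on $\omega_1,\dots,\omega_{q-1}$. If $\omega_q=1$, stage $q$ lasts at least $S_q$ cycles. If $e^*>0$, the intervals

$$I^-=[A_q,\alpha_{2q}),\qquad I^+=[e^*-1,A(e^*-1))$$

lie in $[A_q,A_q+S_q)$, and every masked cycle $m$ of stage $q$ satisfies $\max I^-<m\le\min I^+$. If in addition $\omega_q=0$, both intervals lie in stage $q$, contain no masked cycle, and

$$\sum_{m\in I^-}(u_{2q-1}^{m+1}-u_{2q-1}^m)^2\ge81a_{2q}^2S_q,\qquad\sum_{m\in I^+}(u_{2q}^{m+1}-u_{2q}^m)^2\ge81a_{2q}^2S_q.\tag{7}$$

The proof is in Appendix B. When $e^*>0$ and $\omega_q=0$, we say that $u_{2q-1}$ *drives* in the cycles of $I^-$ and that $u_{2q}$ *drives* in the cycles of $I^+$.

### 5.4 Realize the masks

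For each $\omega$, take $W$ copies of its chain, labelled $(\omega,p)$ with $0\le p<W$. This uses $N_0=8JW2^n$ agents. Any further agents do not appear in $f$ and never miss a round.

Let $\pi$ be a word of length $q-1$, where $1\le q\le n$. There are $P_\pi=2^{n-q+1}W$ copies whose word begins with $\pi$. Collect the discrepancies of their cells $u_{2q-1}$ and $u_{2q}$ in a vector $d_\pi$. In each of these copies, set

$$\sigma_{2q}=\sigma_\pi:=\rho\!\left(\frac{\|d_\pi\|}{a_{2q}\sqrt{P_\pi}}\right).$$

All other switches are zero. Let $f$ be the sum of all links of all copies.

The agents of copy $(\omega,p)$ perform cycle $m$ in round

$$m+\lfloor p\,r_\omega(m)/W\rfloor.\tag{8}$$

Within a round, the participating cells act as follows.

- **Tick 1.** All unmasked cells read. Then agents 1 and 3 of each driving cell write.
- **Tick 2.** The masked cells read. Then all remaining writes take place.

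**Lemma 5.4.** The function $f$ is convex and $32$-smooth, and the schedule is admissible. At $x_*$, every copy has positions $(U_j,V_j)_{j\le J}$. In the actual execution, every copy $(\omega,p)$ follows the reference run of $\omega$, cycle by cycle.

The proof is in Appendix C.

### 5.5 Count the stages

Let $Q=Q(\omega)$ be the number of $q\le n$ with $A_q<t$, and put

$$Z=\frac{10t}{\sqrt B}+\sqrt W+\frac t{\sqrt W}.$$

**Lemma 5.5.** At least half of the words $\omega$ satisfy $Q<n$ and $\sum_{q\le Q}\sqrt{S_q}\le8Z$.

The proof is in Appendix D.

### 5.6 The lower bound

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge\kappa_0$, $D\ge2$, $s\ge2$, $t\ge1$ and $N\ge\kappa^{CD}e^{Ct/\kappa}$. For every uniform local method there are an admissible schedule and a problem (1), with $\mathcal H_i=\mathbb R$, $g_i(\xi)=\mu\xi^2/2$ and $x_0=0\ne x_*$, such that

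$$\frac\mu2\|x_t-x_*\|^2\ \ge\ c\,e^{-CE}\,\big(F(x_0)-F_*\big).\tag{9}$$

Since $F(x)-F_*\ge\frac\mu2\|x-x_*\|^2$, inequality (9) bounds both the relative objective error and the relative squared distance.

*Proof.* We have $\log N_0\le C(D\log\kappa+t/\kappa)$, so there are enough agents.

Take a word from Lemma 5.5 and put $j_0=2Q+1$. Then $\alpha_j\ge t$ for $j\ge j_0$. A copy performs at most $t$ cycles in $t$ rounds. By Lemmas 5.2 and 5.4, every copy with this word has $v_j=0$ at $x_t$ for all $j\ge j_0$.

Now $V_j^2=(Y_j-Y_{j+1})/(5\mu^2)$. Moreover $Y_{J+1}\le Y_{j_0}/2$, because $J+1-j_0\ge\mu^{-1/2}$ and $h_j\ge3\sqrt\mu$. The copy therefore contributes at least

$$\frac\mu2\sum_{j=j_0}^JV_j^2\ge\frac{Y_{j_0}}{20\mu}$$

to the left side of (9). Since $1-z\ge e^{-2z}$ on $[0,1/2]$,

$$Y_{j_0}\ge\exp\Big(-60\sqrt\mu\sum_{q\le Q}\sqrt{S_q}\Big)\ge e^{-480\sqrt\mu Z}.$$

At least half of the copies make this contribution. By Lemma 5.1, each copy contributes at most $3/\mu$ to $F(x_0)-F_*$. Thus (9) holds with the factor $e^{-480\sqrt\mu Z}/120$. Finally, $\mu=32/\kappa$ and $1/1800\le\mu W\le1/900$ give $\sqrt\mu Z\le C(1+E)$. ∎

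The agents of a hidden cell $v_j$ have identical histories. The bound therefore also holds if each agent reports an estimate computed by a uniform rule, or if the coordinator averages $x_0,\dots,x_t$.

The construction uses identical agents, but the conclusion does not depend on this symmetry.

**Theorem 5.2.** Fix $L,\mu,D,s,t$ with $\kappa\ge2\kappa_0$. Let $\Phi_1,\Phi_2,\dots$ be scalar local rules with independent private random seeds. Assume that $\sup_i\mathbb E|\Phi_i(y)|^2<\infty$ for each finite sequence $y$ of reads. Then for every $\eta>0$ there are an $N$, a problem as in Theorem 5.1 and an admissible schedule, none depending on the seeds, for which agents $1,\dots,N$ satisfy (9) with probability at least $1-\eta$. The constants $c$ and $C$ are again absolute.

The proof is in Appendix E.

## 6 Convergence proof

### 6.1 Solve one subproblem

**Lemma 6.1.** Let $\Psi(x)=f(x)+\sum_iG_i(x[i])$, where each $G_i$ is closed, proper and $\nu$-strongly convex. Suppose that every cycle either leaves its block unchanged or takes a forward-backward step for $\Psi$ with stepsize $\gamma=1/(2L\Lambda)$. Then $\Psi$ does not increase over a round. Over two consecutive rounds in which every agent takes at least one step, $\Psi-\min\Psi$ is divided by at least $1+\nu/(9L\Lambda)$.

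### 6.2 Add inertia

**Lemma 6.2.** Let $\lambda>0$, $\chi=\sqrt{\mu/(\mu+\lambda)}$, $\beta=(1-\chi)/(1+\chi)$ and $z_{-1}=z_0$. Put $w_l=z_l+\beta(z_l-z_{l-1})$ and $\Psi_l=F+\frac\lambda2\|\cdot-w_l\|^2$. Suppose that for $0\le l<\bar l$,

$$\Psi_l(z_{l+1})-\min\Psi_l\le\frac{\chi^2}{108}\big(\Psi_l(z_l)-\min\Psi_l\big).\tag{10}$$

Then $\Psi_{\bar l}(z_{\bar l})-F_*\le6(1-\chi/2)^{\bar l}\,(F(z_0)-F_*)$.

Lemma 6.2 is a variant of the estimates in [18, 19]. Both lemmas are proven in Appendix F.

### 6.3 The rate of convergence

**Theorem 6.1.** For every problem (1), every $N$ and every admissible schedule, Algorithm 1 satisfies

$$F(x_t)-F_*\le10\exp\Big(-\frac{cE}{\Lambda\log(2\kappa)}\Big)\big(F(x_0)-F_*\big).$$

If $B\ge\kappa$, the factor $\log(2\kappa)$ can be omitted.

*Proof.* If $B\ge\kappa$, then $E=t/\kappa$, and the claim follows from Lemma 6.1 with $\Psi=F$.

Otherwise let $\Pi=M+B$ and $z_l=x_{l\Pi}$. A cycle performed in round $k<t$ has its index in $[k-B,k]$. At the start of round $l\Pi\le t$, every agent has therefore finished the forward-backward steps of subproblem $l-1$ and has taken none for subproblem $l$.

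In the rounds of $[l\Pi,(l+1)\Pi)$ before $t$, each cycle is idle or is a step for $\Psi_l$. In those of $[l\Pi+B,l\Pi+M)$, each cycle is such a step. Lemma 6.1 applies with $\nu=L/B$, and two of the latter rounds multiply the gap by at most $e^{-1/(10B\Lambda)}$. By (3), and since $\chi^2\ge1/\kappa$, condition (10) holds for $l<\bar l=\lfloor t/\Pi\rfloor$.

Lemma 6.1 also gives $F(x_t)\le\Psi_{\bar l}(x_t)\le\Psi_{\bar l}(z_{\bar l})$. By Lemma 6.2, the relative error is at most $10e^{-\chi t/(2\Pi)}$. It remains to use $\Pi\le CB\Lambda\log(2\kappa)$ and $\chi t/B=E$. ∎

## 7 Connection to other methods

### 7.1 The iteration of Stathopoulos and Jones

In [1], agent $i$ receives $x[i]-\gamma\nabla_if(x)$ and past values of its own block. The scheme is a uniform local method when its relaxation parameter equals one. So is the coordinate version, in which only the updated block is relaxed, for any relaxation parameter.

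An agent knows its own block, so it does not matter whether the strong convexity is placed in $f$ or in the $g_i$. If simultaneous writes are counted one at a time, our schedules satisfy the bounded-interval assumption of [1] with $\tau=3N$. Theorem 5.1 thus applies to these schemes with any inertial sequence and any local restart rule.

The theorem does not cover the aggregated scheme of [1] with relaxation parameter below one. There the coordinator moves all blocks on its own clock, so the method is not local.

### 7.2 Problems without strong convexity

Apply Theorem 5.1 with $\kappa=\max\{\kappa_0,t^2/B\}$, so that $E\le1$, and move the quadratic terms into $f$. This at most doubles $L$. Every uniform local method then has, on some $L$-smooth convex function with $R=\|x_0-x_*\|>0$,

$$f(x_t)-\min f\ \ge\ c\,LR^2\Big(\frac1{t^2}+\frac1{Dt}\Big).$$

A Nesterov-like sequence driven by local counters therefore cannot give an $o(1/t)$ guarantee. If $R$ is known, Theorem 6.1 applied to $f+\frac\mu2\|\cdot-x_0\|^2$ matches this bound up to logarithmic factors.

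### 7.3 Methods with a clock bit

Suppose that each read also carries the parity of the round. An agent never misses two rounds in succession, so it can recover the round number.

Four rounds then simulate one synchronous accelerated step. Every agent writes its extrapolated block during the first two rounds, and reads the gradient at that point during the last two. The accelerated forward-backward method [20] gives $O(\sqrt\kappa\log(1/\varepsilon))$ rounds for all $D$, $s$ and $N$. The loss in Theorem 5.1 is thus caused entirely by the missing clock.

## 8 Application: The reliability needed for acceleration

Let $\kappa\ge\kappa_0$, and let $\ell=\log(1/\varepsilon)$ exceed a suitable absolute constant. Solving $E\asymp\ell$ in (2) gives the number of rounds needed to guarantee relative error $\varepsilon$ for all $N$. The entries below are lower bounds up to a constant, and they are attained up to a factor $C\Lambda^2\log^2\kappa$.

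| Reliability | Optimal number of rounds |
|---|---|
| $D\le\ell$ | $\kappa\,\ell$ |
| $\ell\le D\le\sqrt\kappa\,\ell$ | $\kappa\,\ell^2/D$ |
| $D\ge\sqrt\kappa\,\ell$ | $\sqrt\kappa\,\ell$ |

Nesterov's complexity requires $D$ to be of the order of the whole running time. In other words, each agent may miss only a bounded number of rounds during the entire computation.

## 9 Conclusions

We have determined, up to logarithmic factors, the optimal rate of local methods under deterministic drift. For any fixed drift, inertia generated by the agents cannot improve the linear dependence on the condition number. One clock bit from the coordinator is enough to restore acceleration.

The result concerns guarantees that are uniform in $N$. For fixed $D$ and $t=O(\kappa)$, the hard problem has polynomially many agents in $\kappa$, but their number grows exponentially with $D$. The optimal rate for a small number of agents remains open, as does the rate for quadratic $f$. We also do not know whether the logarithmic factors in Theorem 6.1 are necessary.

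## Appendix A. Proof of Lemma 5.1

We have

$$\frac{a_j^2}{a_{j+1}^2}=\frac{h_{j+1}}{h_j(1-5h_j)}\in[1,2\sqrt2],$$

which gives the first two claims. Next, $a_jU_j=(1+\mu)Y_j/\mu$ and $a_{j+1}/U_{j+1}\le\mu/h_{j+1}\le h_j$. Hence

$$\frac{U_{j+1}+a_{j+1}}{b_{j+1}}\le\frac{(1+h_j)(1-5h_j)}{1-3h_j}\,U_j\le(1-h_j)U_j.$$

It follows that $\theta_{j+1}/b_{j+1}\ge h_jU_j\ge a_jh_j^2/\mu=9a_jT_j$.

At the claimed minimizer, link $j\le J$ has inner argument $h_j$ and outer argument $1$. Link $J+1$ has outer argument $U_{J+1}/a_{J+1}+1-h_{J+1}^2/2\ge1$. The derivatives of the objective in $v_j$ and $u_j$ are therefore

$$-a_jh_j+\mu V_j=0,\qquad-a_j(1-h_j)+b_{j+1}a_{j+1}+\mu U_j=0.$$

The objective is convex, so this point is its minimizer.

At the origin only link 1 is active. Its value is at most $a_1U_1+a_1^2=(1+\mu)/\mu+1/h_1\le3/\mu$, and the minimum is nonnegative. ∎

## Appendix B. Proofs of Lemmas 5.2 and 5.3

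*Lemma 5.2.* We prove the first claim by induction on $m$. Suppose that it holds for all earlier cycles. If $j\le J$ and $\alpha_j\ge m$, the cells $u_j$ and $v_j$ have had only zero inputs. They vanish up to time $m$, so $\alpha_{j+1}>m$.

Thus $\alpha_j>m$ implies $\alpha_{j'}>m$ for all $j'\ge j$. For these $j'$ we have $u_{j'}^m=v_{j'}^m=0$ and

$$u_{j'-1}^m\le9a_{j'-1}T_{j'-1}\le\theta_{j'}/b_{j'}.$$

All links $j'\ge j$ are therefore inactive. This proves the first claim. It also proves the third, since only links with index below $j$ produce nonzero inputs before cycle $\alpha_j$.

The cell $u_j$ has zero inputs before cycle $\max\{\alpha_j,e_j\}$. As long as $u_j=v_j=0$, the input of $v_j$ is zero because $\rho'(0)=0$. The second claim follows. ∎

*Lemma 5.3.* The first two statements follow from the construction and Lemma 5.2.

A release time $e\le\alpha_{2q}$ has no effect on the run, and $A(e)>e$ for all $e$. Hence $e^*>0$ implies $\alpha_{2q}<e^*<A_q+S_q$. By minimality, $A(e^*-1)<A_q+S_q$. The masked cycles are $[\alpha_{2q},e^*)$ if $\omega_q=1$, and $[\alpha_{2q},e^*-1)$ if $\omega_q=0$. This gives the statements about the intervals.

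Let $\omega_q=0$. Over $I^-$, the position $u_{2q-1}$ moves from zero to more than $9a_{2q-1}S_q\ge9a_{2q}S_q$. Over $I^+$, the position $u_{2q}$ moves from zero to more than $9a_{2q}S_q$. Each interval has at most $S_q$ cycles, so (7) follows from the Cauchy–Schwarz inequality. ∎

## Appendix C. Proof of Lemma 5.4

*Convexity and smoothness.* The function $\rho(\|\cdot\|)$ is convex, $1$-Lipschitz and $1$-smooth. Since $\rho$ is convex and nondecreasing, every link is convex and continuously differentiable.

Restrict $f$ to a line, and let dots denote derivatives along it. The first derivatives are locally Lipschitz, so it suffices to bound second derivatives almost everywhere. Let $\psi$ and $\varphi$ be the inner and outer arguments in (5). For a link with switch $\sigma_\pi$, both $\dot\sigma_\pi^2$ and $\ddot\sigma_\pi$ are at most $\|\dot d_\pi\|^2/(a_j^2P_\pi)$. Therefore

$$\begin{aligned}\ddot f_j&\le a_j^2(\dot\varphi^2+\ddot\varphi)\le2(b_j\dot u_{j-1}-\dot u_j)^2+3a_j^2\dot\psi^2+a_j^2\ddot\sigma_\pi\\&\le16\dot u_{j-1}^2+16\dot u_j^2+12\dot v_j^2+7\|\dot d_\pi\|^2/P_\pi.\end{aligned}$$

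For the other links the last term is absent. Each $\sigma_\pi$ occurs in $P_\pi$ links, and each discrepancy occurs in at most one $d_\pi$. Positions and discrepancies are orthonormal coordinates, so summing gives $\ddot f\le32\|\dot x\|^2$.

*The minimizer.* The derivative of $\sigma_\pi$ in a discrepancy is a multiple of that discrepancy. Thus

$$d=0\ \Longrightarrow\ \partial_df=0\tag{11}$$

for every cell, whatever the state of the other cells. Give each cell the values $(u,u,-u,-u)/2$, where $u$ is its optimal position from Lemma 5.1. All switches then vanish, and $\nabla F=0$.

*Admissibility.* By (6) and (8), cycle 0 takes place in round 0. At most one round is missed between cycles $m$ and $m+1$, and only if $D$ divides $m+1$. Two missed rounds are therefore separated by at least $D$ cycles.

*The execution.* We use induction on the round $k$. At the start of the round all discrepancies and switches vanish. By (11) and Lemma 5.2, the cells that read at tick 1 obtain their reference inputs.

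Consider a copy whose cell $u_{2q}$ is masked in its current cycle $m$. Let $\pi$ be the first $q-1$ letters of its word. By Lemma 5.3 this copy has no driving cell in cycle $m$, so none of its values changes at tick 1. Hence (11) applies to the masked cell.

Link $2q+1$ has no switch and is inactive, because $m<\alpha_{2q+1}$. In link $2q$ we have $u_{2q}=v_{2q}=0$. The masked cell therefore reads zero, as required, provided that $\sigma_\pi\ge1$ at tick 2.

To prove this, write $S=S_q$ and $a=a_{2q}$, and let $r$ be the function (6) for the words that begin with $\pi0$. Up to cycle $e^*-1$ it agrees with the function for the words that begin with $\pi1$. By (8),

$$0\le k-m\le r(m)-1.$$

Choose $I=I^-$ if $k<A_q+S$, and $I=I^+$ otherwise. We claim that

$$0\le k-m'\le r(m')-1\qquad\text{for all }m'\in I.$$

In the first case $A_q\le m'<m\le k$, so $k-m'\le S-1\le r(m')-1$. In the second case $m\le m'<A_q+S\le k$, so $k-m'\le r(m)-1\le r(m')-1$.

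For each $m'\in I$, the equation $\lfloor p'r(m')/W\rfloor=k-m'$ consequently has at least $\lfloor W/r(m')\rfloor$ solutions $p'\in[0,W)$. This number is at least $W/(4S)$, because $r(m')\le\min\{2S,W\}$.

There are $2^{n-q}$ words that begin with $\pi0$, and their runs agree throughout stage $q$. So at least $P_\pi/(8S)$ copies drive with cycle $m'$ in round $k$. Different values of $m'$ correspond to different copies. By (4) and (7), at tick 2,

$$\|d_\pi\|^2\ge\frac{P_\pi}{8S}\cdot\frac{81a^2S}4>\frac94\,a^2P_\pi.$$

Hence $\sigma_\pi\ge\rho(3/2)=1$, which completes the induction. ∎

## Appendix D. Proof of Lemma 5.5

Fix $\omega$ and let $G=\{q\le Q:\omega_q=1\}$. A stage $q\in G$ lasts at least $S_q$ cycles. Thus at most $1+t/W$ stages in $G$ have $S_q=W$.

For each $l\ge0$, at most $D$ stages in $G$ satisfy $2^l\le S_q<\min\{2^{l+1},W\}$. To see this, let $q$ and $q'$ be the first and last of them. The cap in (6) is not reached on $[A_q,A_{q'})$, so $r$ increases at every multiple of $D$ in $(A_q,A_{q'}]$. It increases fewer than $2^l$ times, so $A_{q'}-A_q<2^lD$. Each of these stages lasts at least $2^l$ cycles, which proves the claim.

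It follows that $|G|\le K$. Also $S_q\le1+\lfloor(t-1)/D\rfloor=B$ for $q\le Q$. Summing over $l$ gives

$$\sum_{q\in G}\sqrt{S_q}\le5D\sqrt B+\sqrt W+t/\sqrt W.$$

If $t\ge D$, then $DB\le2t$ and the right side is at most $Z$. If $t<D$, then $S_q=1$ for $q\le Q$, and the left side is at most $Q\le t\le Z$.

Now draw $\omega$ uniformly at random. The event $\{A_q<t\}$ and the value $S_q$ are determined by $\omega_1,\dots,\omega_{q-1}$. Therefore

$$\mathbb E\,Q=2\,\mathbb E|G|\le2K,\qquad\mathbb E\sum_{q\le Q}\sqrt{S_q}=2\,\mathbb E\sum_{q\in G}\sqrt{S_q}\le2Z.$$

By Markov's inequality, each of the two conditions in the lemma fails with probability at most $1/4$. ∎

## Appendix E. Proof of Theorem 5.2

We use the interpolation theorem of Taylor, Hendrickx and Glineur [21]. Finitely many triples $(z_a,\phi_a,y_a)$ are the points, values and gradients of a convex $L$-smooth function if and only if

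$$\phi_a\ge\phi_b+\langle y_b,z_a-z_b\rangle+\tfrac1{2L}\|y_a-y_b\|^2\quad\text{for all }a,b.\tag{12}$$

*A mean rule.* The maps $y\mapsto\mathbb E\Phi_i(y)$ are pointwise bounded. By Tychonoff's theorem, this sequence has a cluster point $\bar\Phi$ in the topology of pointwise convergence.

Apply Theorem 5.1 to $\bar\Phi$ with smoothness constant $L/2$. We obtain a function $f$ on $\mathbb R^{N'}$ and an execution. Let $X$ be the finite set consisting of $x_*$ and all states of this execution, at all ticks, up to $x_t$. Let $\mathcal Y$ be the finite set of sequences of reads that occur in it.

*Flattening $f$.* For each $z\in X$, take $z$ and the vertices of the cube $z+[-\delta,\delta]^{N'}$. Assign to these points the values and the gradient of the tangent plane of $f$ at $z$.

If two points of $X$ have different gradients, (12) is strict for them because $f$ is $L/2$-smooth. It then persists for their cubes when $\delta$ is small. If they have equal gradients, their tangent planes coincide and (12) is an equality.

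Hence the data have a convex $L$-smooth interpolant $\tilde f$. By convexity, $\tilde f$ equals the corresponding tangent plane on each whole cube.

*Replacing agents by groups.* Let $0<\delta'<\delta$. Infinitely many $i$ satisfy $|\mathbb E\Phi_i(y)-\bar\Phi(y)|\le\delta'/2$ for all $y\in\mathcal Y$. From them, form $N'$ disjoint groups of size $H$, and let $N$ be the largest index used. Let $\bar x\in\mathbb R^{N'}$ be the vector of group means, and define $\hat f(x)=H\tilde f(\bar x)$.

This function is convex and $L$-smooth, and every member of group $j$ reads $\nabla_j\tilde f(\bar x)$. Let group $j$ follow the schedule of the original agent $j$. The remaining agents never miss a round.

For large $H$, Chebyshev's inequality gives the following event probability at least $1-\eta$: in every group and for every $y\in\mathcal Y$, the mean of $\Phi_i(y)$ is within $\delta'$ of $\bar\Phi(y)$. On this event, induction over the ticks shows that $\bar x$ stays within $\delta'$ of the original state in each coordinate. The reads are then exactly the original ones.

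The new minimizer equals $x_*[j]$ on group $j$ and zero elsewhere. The new initial gap is $H(F(0)-F_*)$. For small $\delta'$, the new squared distance at time $t$ is at least $\frac H2\|x_t-x_*\|^2$. Halving $\kappa$ changes $E$ by at most a factor of two, so (9) follows. ∎

## Appendix F. Proofs of Lemmas 6.1 and 6.2

*Lemma 6.1.* Consider a round that moves the state from $x$ to $x+\Delta$. Let $y[i]$ be the value read by agent $i$. We first show that

$$\Big(\sum_i\|y[i]-\nabla_if(x)\|^2\Big)^{1/2}\le L(\Lambda-1)\|\Delta\|,\tag{13}$$

where the sum is over the agents that read.

We use the dyadic argument of Rademacher and Menshov. Let $x^{(a)}$ be the state after $a$ ticks. An agent reads at some $x^{(a)}$ with $a<s$. Split $[0,a]$ according to the binary expansion of $a$, which uses at most one dyadic interval of each of $\Lambda-1$ lengths.

For a fixed length, the state increments over different intervals involve disjoint blocks. The squared norms of the corresponding gradient increments therefore sum to at most $L^2\|\Delta\|^2$. The triangle inequality over the lengths gives (13).

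An agent that takes a step satisfies $-y[i]-\Delta[i]/\gamma\in\partial G_i(x[i]+\Delta[i])$. With the smoothness of $f$ and (13), this yields

$$\Psi(x+\Delta)-\Psi(x)\le\Big(L(\Lambda-1)+\frac L2-\frac1\gamma\Big)\|\Delta\|^2\le-\frac{\|\Delta\|^2}{2\gamma}.$$

Now let two rounds, with increments $\Delta_1$ and $\Delta_2$, lead from $x$ to $x''$. Use the inclusion above for the last step of each agent. By (13) and smoothness, $\partial\Psi(x'')$ contains a vector of norm at most

$$\Big(L\Lambda+\frac1\gamma\Big)(\|\Delta_1\|+\|\Delta_2\|)=\frac3{2\gamma}(\|\Delta_1\|+\|\Delta_2\|).$$

By strong convexity,

$$\Psi(x'')-\min\Psi\le\frac{9(\|\Delta_1\|^2+\|\Delta_2\|^2)}{4\gamma^2\nu}\le\frac{9L\Lambda}\nu\big(\Psi(x)-\Psi(x'')\big).$$

Rearranging proves the lemma. ∎

*Lemma 6.2.* Translate so that $x_*=0$ and $F_*=0$. Put $\nu=\mu+\lambda$, so that $\mu=\nu\chi^2$ and $\lambda=\nu(1-\chi^2)$. Define

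$$\zeta_l=z_{l-1}+\frac{z_l-z_{l-1}}\chi,\qquad\mathcal V_l=F(z_l)+\frac\mu2\|\zeta_l\|^2.$$

Then $\mathcal V_0\le2F(z_0)$ and $w_l=(z_l+\chi\zeta_l)/(1+\chi)$. Hence

$$\Psi_l(z_l)\le F(z_l)+\frac\mu2\|z_l-\zeta_l\|^2\le3\mathcal V_l.\tag{14}$$

Let $\bar z=(1-\chi)z_l$. Then $w_l-\bar z=\chi(\zeta_l+\chi z_l)/(1+\chi)$. Strong convexity of $F$ and convexity of the squared norm give

$$\Psi_l(\bar z)\le(1-\chi)F(z_l)-\frac\mu2\chi(1-\chi)\|z_l\|^2+\frac\mu2(1-\chi)\big(\|\zeta_l\|^2+\chi\|z_l\|^2\big)=(1-\chi)\mathcal V_l.$$

Let $\hat z$ minimize $\Psi_l$, and put

$$\epsilon=\Psi_l(z_{l+1})-\Psi_l(\hat z),\qquad\Gamma=\frac\nu2\|\hat z-\bar z\|^2.$$

Strong convexity of $\Psi_l$ gives $\Psi_l(\hat z)+\Gamma\le(1-\chi)\mathcal V_l$ and $\frac\nu2\|z_{l+1}-\hat z\|^2\le\epsilon$. In particular $\Gamma\le\mathcal V_l$, because $\Psi_l\ge0$. By (10) and (14), $\epsilon\le\chi^2\mathcal V_l/36$. Since $z_{l+1}-\bar z=\chi\zeta_{l+1}$,

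$$\mathcal V_{l+1}\le\Psi_l(\hat z)+\epsilon+(\sqrt\Gamma+\sqrt\epsilon)^2\le(1-\chi)\mathcal V_l+2\epsilon+2\sqrt{\epsilon\mathcal V_l}\le\Big(1-\frac\chi2\Big)\mathcal V_l.$$

Iterating this inequality and applying (14) completes the proof. ∎

## References

1. Stathopoulos, G., Jones, C.N.: An inertial parallel and asynchronous forward-backward iteration for distributed convex optimization. arXiv:1706.00088 (2017)
2. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4 (1964)
3. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
4. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
5. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
6. Hannah, R., Feng, F., Yin, W.: A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578 (2018)
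7. Fang, C., Huang, Y., Lin, Z.: Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747 (2018)
8. Arjevani, Y., Shamir, O., Srebro, N.: A tight convergence analysis for stochastic gradient descent with delayed updates. Algorithmic Learning Theory (2020)
9. Gürbüzbalaban, M., Rafi, M.H., Aybat, N.S., Bajwa, W.U.: DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444 (2026)
10. Pond, E., Sebok, A., Bell, Z., Hale, M.: Technical report: A totally asynchronous Nesterov's accelerated gradient method for convex optimization. arXiv:2406.10124 (2024)
11. Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Prentice Hall (1989)
12. Hart, S., Mas-Colell, A.: Uncoupled dynamics do not lead to Nash equilibrium. Amer. Econ. Rev. 93 (2003)
13. Awerbuch, B.: Complexity of network synchronization. J. ACM 32 (1985)
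14. Even, M., Hendrikx, H., Massoulié, L.: Asynchronous speedup in decentralized optimization. arXiv:2106.03585 (2021)
15. Gore, A., Kalyanakrishnan, S.: Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056 (2026)
16. Lundelius, J., Lynch, N.: An upper and lower bound for clock synchronization. Inform. Control 62 (1984)
17. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992)
18. Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. NeurIPS (2015)
19. Frostig, R., Ge, R., Kakade, S., Sidford, A.: Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML (2015)
20. Chambolle, A., Pock, T.: An introduction to continuous optimization for imaging. Acta Numerica 25 (2016)
21. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017)
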